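# On the Subgraph Kernel: Hardness from Two Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to compare two graphs is to count how often each connected graph occurs in each of them and to take a weighted inner product of the counts. Gärtner, Flach, and Wrobel proved that this kernel is *NP*-hard to compute, by solving a linear system over the feature vectors of paths. This paper gives a proof that needs no linear system: a graph on $n$ vertices is Hamiltonian exactly when its kernel value with the cycle of length $2n$ is not twice its kernel value with the cycle of length $n$. The reduction works for all positive weights without knowing them, and among such reductions it evaluates the kernel as few times as possible, unless $P=NP$. The same cycles give hardness when the features are restricted to paths or extended to disconnected graphs.

## 1 Introduction

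A kernel method sees its data only through inner products of feature vectors. It can therefore use a very large feature space, provided that these inner products are cheap to compute. When the instances are graphs, the obvious features are the numbers of occurrences of other graphs, and one would like to know whether their inner product is cheap too.

The main hardness theorem of Gärtner, Flach, and Wrobel [6, Proposition 2] says that computing this inner product is *NP*-hard, whichever positive weights are given to the subgraphs of each size. The difficulty in proving it is that a kernel value mixes many counts, of which only one is wanted. In [6] this count is extracted by a linear combination of kernel values, whose coefficients must be shown to exist and to be computable in polynomial time.

In this paper we replace that step by a comparison of two kernel values. Apart from the *NP*-completeness of the Hamiltonian cycle problem, the proof uses only the fact that a path in a cycle is determined by its length and its first vertex.

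The paper is organized as follows. Section 1.1 explains the idea on an example, and section 2 fixes notation. Section 3 contains the theorem and its complete proof. Section 4 treats variants of the kernel and shows that one evaluation would not be enough. Section 5 compares the proof with earlier work, and section 6 concludes.

### 1.1 Motivation and Approach

A connected pattern on at most $n$ vertices cannot tell one cycle of length $2n$ from two cycles of length $n$, unless the pattern is itself a cycle of length $n$. A graph on $n$ vertices contains no larger patterns. Through the kernel, it can therefore see a difference only if it has a Hamiltonian cycle.

For an example, set all weights to 1 and let $G$ have vertices $1,2,3$ and directed edges $(1,2),(2,3),(3,1),(1,3)$. It contains three paths of length zero, four of length one, three of length two, and one directed triangle. Each of these ten paths has three copies in the cycle of length three and six copies in the cycle of length six. The kernel values of $G$ with the two cycles are thus $3\cdot 10+1=31$ and $6\cdot 10=60$. Deleting the edge $(3,1)$ destroys the triangle and leaves seven paths. The values become $21$ and $42$, and the second is now twice the first.

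## 2 Graphs

Unless stated otherwise, graphs are finite, non-empty, directed, and without parallel edges. We omit labels, since hardness with a single label implies hardness for labeled graphs in general. A graph is *connected* if it is connected when directions are ignored. Subgraphs need not be induced. We write $s(H,G)$ for the number of subgraphs of $G$ isomorphic to $H$, and $A+B$ for the disjoint union of $A$ and $B$.

The *length* of a path or cycle is its number of edges. We denote by $P_j$ the directed path of length $j\ge 0$ and by $C_m$ the directed cycle of length $m\ge 3$. If $G$ has $n$ vertices, its copies of $C_n$ are its *Hamiltonian cycles*, and its copies of $P_{n-1}$ are its *Hamiltonian paths*.

Deciding whether a graph has a Hamiltonian cycle is *NP*-complete, for directed and for undirected graphs [10]. The same holds for Hamiltonian paths [4], which we use only in section 4.2.

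## 3 Hardness of the Subgraph Kernel

We first recall the kernel of [6, Definition 2].

**Definition 1.** *Let $\lambda_0,\lambda_1,\ldots$ be positive real weights. For a graph $H$ with $j$ edges put $\Phi_H(G)=\lambda_j\,s(H,G)$. The* subgraph kernel *is*

$$k(G,G')=\sum_{H}\Phi_H(G)\,\Phi_H(G'),$$

*where $H$ ranges over the isomorphism classes of connected graphs.*

Only finitely many terms are non-zero. The weights in [6] are listed from $\lambda_1$ on. A reader who prefers to omit the one-vertex feature may set $\lambda_0=0$ in propositions 1 to 3.

**Proposition 1.** *For every choice of positive weights, computing the subgraph kernel is NP-hard.*

*Proof.* Let $G$ have $n\ge3$ vertices. The connected subgraphs of $C_m$ are $C_m$ itself and $m$ paths of each length $0,\ldots,m-1$, one for each starting vertex. So every connected graph on at most $n$ vertices occurs exactly twice as often in $C_{2n}$ as in $C_n$, except for $C_n$, which occurs once in $C_n$ and not at all in $C_{2n}$. Graphs on more than $n$ vertices do not occur in $G$. Hence

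$$2\,k(G,C_n)-k(G,C_{2n})=2\lambda_n^2\,s(C_n,G),\tag{1}$$

and $G$ has a Hamiltonian cycle if and only if $k(G,C_{2n})\neq 2\,k(G,C_n)$. □

The weights need not be known, or even computable. The doubling can also be left to the kernel: a connected subgraph of $C_n+C_n$ lies in one component, so $2\,k(G,C_n)=k(G,C_n+C_n)$. The map $G\mapsto(G,\,C_n+C_n,\,C_{2n})$ is therefore a many-one reduction to the problem of deciding, for graphs $G,A,B$, whether $k(G,A)\ne k(G,B)$. In this form the result does not depend on how real numbers are represented.

## 4 Extensions and Optimality

It is remarked in [6] that hardness persists for path features, and that restricting the input graphs is unlikely to help. This section recovers both remarks, admits disconnected features, and bounds the number of evaluations from below. None of it is needed for proposition 1.

### 4.1 Other Graphs and Weights

An undirected cycle of length $m$ also contains $m$ paths of each length $0,\ldots,m-1$, as one sees by fixing a direction of traversal. The proof thus applies unchanged to undirected graphs with undirected features.

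The reduction does not modify $G$. So the kernel is hard on every class of graphs that contains the cycles and has an *NP*-complete Hamiltonian cycle problem. Undirected planar graphs of maximum degree at most three form such a class [5].

Finally, the terms in (1) cancel one feature at a time. Each graph $H$ may therefore have its own real weight, as long as the weights of the cycles are non-zero.

### 4.2 Path Features

If cycles are not features, we use the same comparison and give $G$ one more vertex.

**Proposition 2.** *Let $k_{\mathrm{path}}$ be defined like $k$, with $H$ ranging over paths only. For every choice of positive weights, computing $k_{\mathrm{path}}$ is NP-hard.*

*Proof.* Let $G$ have $n+1$ vertices, where $n\ge3$. The terms of $P_0,\ldots,P_{n-1}$ cancel as before, and paths of length greater than $n$ do not occur in $G$. The path $P_n$ occurs $2n$ times in $C_{2n}$ and not at all in $C_n$. Hence

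$$k_{\mathrm{path}}(G,C_{2n})-2\,k_{\mathrm{path}}(G,C_n)=2n\lambda_n^2\,s(P_n,G),$$

which is non-zero if and only if $G$ has a Hamiltonian path. □

### 4.3 Disconnected Features

The definition and proof in [6] concern connected features, but the result is often quoted for the kernel that counts all subgraphs; see, for example, [7]. To cover that kernel we match the small subgraphs of $C_n+C_n$ with those of $C_{2n}$.

**Proposition 3.** *Let $k_{\mathrm{all}}$ be defined like $k$, with $H$ ranging over all graphs. For every choice of positive weights, computing $k_{\mathrm{all}}$ is NP-hard.*

*Proof.* Let $G$ have $n\ge3$ vertices. Draw both $A=C_n+C_n$ and $B=C_{2n}$ on the vertex set $\{1,\ldots,n\}\times\{0,1\}$, with the edges arranged in $n$ *layers* of two. For $j<n$, layer $j$ of either graph consists of the edges $(j,a)\to(j+1,a)$. Layer $n$ consists of the edges $(n,a)\to(1,a)$ in $A$, and of the edges $(n,a)\to(1,1-a)$ in $B$.

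Let $\sigma_i$ exchange $(j,0)$ with $(j,1)$ for all $j\le i$ and fix the other vertices. For each $j\ne i$ it maps layer $j$ of $A$ onto layer $j$ of $B$. Indeed, it moves both ends of each edge if $j<i$, neither end if $i<j<n$, and only the terminal vertex if $i<j=n$.

A subgraph $S$ of $A$ with fewer than $n$ edges leaves some layer unused. Let $i$ be the first such layer, and map $S$ to $\sigma_i(S)$. This is a subgraph of $B$ that is isomorphic to $S$ and uses the same layers. Since $\sigma_i$ is its own inverse, the same rule applied in $B$ gives the inverse map. Thus $s(H,A)=s(H,B)$ whenever $H$ has fewer than $n$ edges.

A subgraph of $A$ or $B$ with at most $n$ vertices and at least $n$ edges is not a disjoint union of paths. It therefore contains a cycle, and so is one of the two components of $A$. As graphs on more than $n$ vertices do not occur in $G$, we obtain

$$k_{\mathrm{all}}(G,A)-k_{\mathrm{all}}(G,B)=2\lambda_n^2\,s(C_n,G),$$

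which is non-zero if and only if $G$ has a Hamiltonian cycle. □

### 4.4 The Number of Evaluations

The reduction of section 3 is a single procedure that is correct for all weights. We now show that no such procedure can make do with fewer kernel values.

**Definition 2.** *An* oblivious reduction *is a deterministic algorithm that may ask for values of $k$, is not told the weights, and decides the Hamiltonian cycle problem correctly for all positive weights $\lambda_0,\lambda_1,\ldots$. Its running time is bounded by a fixed polynomial in the size of its input and of the answers it receives.*

**Proposition 4.** *If some oblivious reduction asks for at most one kernel value on every input, then $P=NP$.*

*Proof.* Run the reduction, and if it asks for $k(X,Y)$, answer $1$. This takes polynomial time. To see that the output is correct, let $N$ be the value of $k(X,Y)$ under unit weights. We have $N>0$ because of the one-vertex feature. The answer $1$ is then the true one for the constant weights $\lambda_j=N^{-1/2}$, and the reduction is correct for these weights. □

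The proposition does not exclude a one-evaluation reduction designed for a particular weight sequence.

## 5 Discussion and Related Work

Propositions 1 and 2 are results of Gärtner, Flach, and Wrobel [6], as is the plan of isolating a Hamiltonian feature by combining kernel values. The surveys [1, 11] refer to that paper for the hardness of the subgraph kernel, and we know of no simpler published proof than the one given there. It observes that the feature vectors of paths are linearly independent, expresses the coordinate vector of the Hamiltonian path in terms of them, and argues that the coefficients can be found in polynomial time.

That proof is already short, and a fair comparison should allow its linear system to be solved by hand. From $s(P_i,P_j)=\max(j-i+1,0)$ one obtains, for $G$ on $n\ge3$ vertices,

$$k(G,P_{n-1})-2\,k(G,P_{n-2})+k(G,P_{n-3})=\lambda_{n-1}^2\,s(P_{n-1},G).$$

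Even in this form the argument needs three evaluations, multiplicities that vary with the pattern, and a second difference with boundary cases. Two paths do not suffice for the cancellation: the vertex and edge counts $(a+1,a)$ of $P_a$ and $(b+1,b)$ of $P_b$ are not proportional for $a\ne b$. A cycle has no ends, so all paths that fit into it have the same multiplicity, and one factor of two cancels them all.

Testing a graph against $C_n$ is not new. Horváth, Gärtner, and Wrobel [9] do so to prove their cyclic pattern kernel *NP*-hard. For that kernel the paths inside a cycle are not features, so nothing has to be cancelled. What we add is the second cycle, which removes their contribution. Borgwardt and Kriegel [2] discuss the hardness of a related all-paths kernel.

One long cycle and two shorter ones are also a classical example of graphs that look alike locally, used for instance in finite model theory [3]. Closest to section 4.3 is a theorem of Spinoza and West [12], which generalizes a problem of Stanley. They show that the undirected graphs $C_{q+r}$ and $C_q+C_r$ have the same multiset of induced subgraphs on $t$ vertices whenever $q,r>t$. Proposition 3 also needs patterns with exactly $n$ vertices, and so we gave a direct bijection. The maps $\sigma_i$ used there are the usual switching operations on a double cover [8].

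## 6 Conclusions and Future Work

We showed that the *NP*-hardness of the subgraph kernel, for arbitrary positive weights, follows from comparing $k(G,C_{2n})$ with $2\,k(G,C_n)$. The reduction leaves its input unchanged and computes no coefficients. Unless $P=NP$, no oblivious reduction uses fewer evaluations. The same cycles handle path features and disconnected features.

The argument relies on counting subgraphs that need not be induced, and on detecting a difference that may be very small relative to the kernel values. It would be interesting to have equally short proofs for induced features, and for approximating the kernel under suitable weights.
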